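# The Price of Adaptivity in Domain Generalization: How Optimizers Diffuse Along Source Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer affects how a model performs on unseen domains, yet bounds built from source loss, flatness and domain discrepancy have no term that describes it. We identify such a term for smooth optimizers with geometrically fading memory, without weight decay, as the learning rate $\eta$ tends to zero. On a stable manifold of source minima, every such optimizer follows a diffusion on the time scale $\eta^{-2}$. Its covariance $\Gamma$ is determined at a single checkpoint from source data. For linear regression with symmetric label noise and sign-symmetric update rules, the limiting target excess risk after $T/\eta^2$ steps has mean $T\operatorname{tr}(\Gamma\Sigma_{\rm te})$, while source loss and flatness do not change. We prove a sharp lower bound on $\Gamma$: an optimizer that remembers $\tau$ gradients pays at least its squared adaptivity along the manifold divided by $\tau-1$. Under a descent condition, we characterize the sign-symmetric optimizers with $\Gamma=0$. For Adam with symmetric label noise, we compute $\Gamma$ to first order in $1-\beta_2$. Wherever it is nonzero, Adam with fixed $\beta_2$ cannot settle at an isolated flattest minimum, however small the learning rate.

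## 1. Introduction

In domain generalization (DG), many parameters fit the source domains equally well and differ on the target. The optimizer chooses among them. Zhang et al. [1] compared nine optimizers on DG benchmarks and found that Adam [2], the default in DomainBed [3], is rarely the best. They pointed to the sharp minima that Adam selects and proposed Flatness-Aware Minimization (FAD). They left open the design of an indicator of an optimizer's fitness that avoids training with every candidate.

Source loss and flatness cannot be this indicator. If the source inputs of a linear model span a proper subspace $V$, both are constant along $V^\perp$, and the target risk is not. We need to know how an optimizer moves along the set of source minima.

This paper studies the random part of that motion. An adaptive step is an average preconditioner applied to the gradient, plus a fluctuation of the preconditioner applied to the gradient. The source loss pulls back the first part. The second part has a component along the minima that nothing pulls back, even when every gradient is normal to them. We show that this effect has an exact rate, and that every implementation of the same preconditioner with a finite window must incur it.

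All results concern smooth optimizers with geometrically fading memory and no weight decay. The contributions are as follows.

- **An indicator.** As $\eta\to0$, training on a stable manifold converges to a diffusion with an explicit covariance $\Gamma$ (Theorem 3.1). The model may be nonlinear and the minibatch noise may be discrete. In linear regression with symmetric noise and an odd update rule, $\Gamma$ determines the limit law of the risk on every target (Corollary 3.2).
- **The price of adaptivity.** For optimizers with a window of $\tau$ gradients, $\Gamma$ has a lower bound of order $1/\tau$ that depends only on how the mean update responds to the source distribution. The constant is sharp (Theorem 3.3).
- **A classification.** An odd optimizer that descends on small gradients has $\Gamma=0$ on all regression problems with gradient span $V$ exactly when it passes a test on periodic gradient sequences. It then satisfies a transfer bound for linear models at all times, as long as its gradients stay bounded (Theorem 3.4).
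- **Adam.** With symmetric label noise, $\Gamma=\frac{1-\beta_2}{2}\Gamma_0+O((1-\beta_2)^{3/2})$ for an explicit $\Gamma_0$. The leading term equals the lower bound for a window of about $1/(1-\beta_2)$ steps. On a compact manifold, Adam keeps a positive gap in any sharpness measure with finitely many minimizers, provided $\Gamma\ne0$ at them (Section 4).

## 2. Related Works

### 2.1 Optimizers

Gradient descent on a linear model stays in the span of the data, and adaptive methods need not [4, 5]. For full-gradient linear regression, Shah et al. [6] give conditions under which the out-of-span component converges. Kar [7] shows that several optimizers conserve the mean output embedding and that Adam does not. Singh [8] separates optimizers by rotational equivariance. Dereich et al. [9] show that asymmetric noise shifts the limit point of Adam. The diffusion studied here is present even with symmetric noise.

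### 2.2 Domain Generalization and Optimization

Optimizers have been compared empirically under distribution shift in [1, 10]. The flatness-based bounds of [1, 11, 12] combine properties of the final parameter with a distance between domains. They do not describe the motion that leads to that parameter.

### 2.3 Flatness of Loss Landscape

The closest results are the slow limits near a manifold of minima. Building on [13, 14], Li, Wang and Arora [15] derive this limit for SGD. With homoscedastic label noise it is a deterministic flow that decreases the Hessian trace. Li, Wen and Lyu [16] treat Adam and related methods with $1-\beta_2=\Theta(\eta^2)$. With label noise they also obtain a deterministic flow, for a different sharpness measure. Their scaling averages out the fluctuations of the preconditioner. We keep $\beta_2$ fixed, and these fluctuations survive in the limit. The DomainBed defaults are $\eta=5\cdot10^{-5}$ and $1-\beta_2=10^{-3}$, so $1-\beta_2$ is far larger than $\eta^2$ there.

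Our proofs use classical tools: the limit map of [14, 17], the perturbed test function method [18], Hoeffding's decomposition [19], and the periodic-orbit criterion for coboundaries due to Livšic [20].

## 3. Method

**Notations.** The parameter is $\theta\in\mathbb R^d$. Minibatches $\xi_t$ are i.i.d. with law $\mu$. The gradient oracle $G(\theta,\xi)$ is smooth in $\theta$, and each derivative is locally bounded uniformly in $\xi$. We write $\partial$ for a Jacobian, and $\odot$ and $\circ$ for entrywise products of vectors and of matrices. Superscripts denote age, so $g^0$ is the newest gradient.

### 3.1 A General Indicator for Optimizers

**Definition 3.1 (optimizer).** An optimizer with fading memory is a map
$$\Phi(g^0,g^1,\dots)=\sum_{n\ge0}\Phi_n(g^0,\dots,g^n)$$
with smooth terms $\Phi_n$ satisfying the following condition. For every $k$ and $R$ there are $C$ and $\lambda<1$ such that all partial derivatives of $\Phi_n$ of order $0,\dots,k$ are bounded by $C\lambda^n$ when all $\|g^j\|\le R$. Training is
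$$\theta_{t+1}=\theta_t-\eta\,\Phi(g_t,\dots,g_0,0,0,\dots),\qquad g_t=G(\theta_t,\xi_t).$$
The optimizer has *window* $\tau$ if it depends only on $g^0,\dots,g^{\tau-1}$. It is *odd* if negating all gradients negates the update.

A smooth function of exponential averages of smooth functions of the gradients has this form: take $\Phi_n$ to be the difference of two successive truncations. Examples are momentum SGD, damped Shampoo, and Adam, which we write as
$$\Phi=m\odot h(v),\qquad m=(1-\beta_1)\sum_j\beta_1^jg^j,\qquad v=(1-\beta_2)\sum_j\beta_2^j\,g^j\odot g^j. \tag{1}$$
Here $h(v)=(v+\varepsilon^2)^{-1/2}$ acts entrywise, with $\varepsilon>0$. We omit bias correction, which changes step $t$ by an amount geometrically small in $t$.

For a history $\omega=(\xi^0,\xi^1,\dots)$, the *frozen update* and the *mean update* are
$$\psi(\theta,\omega)=\Phi\big(G(\theta,\xi^0),G(\theta,\xi^1),\dots\big),\qquad F(\theta)=\mathbb E\,\psi(\theta,\omega).$$
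We extend $(\xi_t)$ to all integers $t$ and put $\omega_t=(\xi_t,\xi_{t-1},\dots)$.

**Definition 3.2 (stable manifold).** Let $N$ be a linear subspace, possibly $\{0\}$, such that $G$ is invariant under translations by $N$. Let $\mathcal M$ be an $N$-invariant smooth submanifold without boundary, with $\mathcal M\cap N^\perp$ compact. We call $\mathcal M$ *stable* if $F=0$ on $\mathcal M$ and, at each $\theta\in\mathcal M$, the matrix $\partial F(\theta)$ has $d-\dim\mathcal M$ eigenvalues with positive real part.

Near a stable manifold, the flow $\dot\theta=-F(\theta)$ converges to a point $\Lambda(\theta)\in\mathcal M$. On $\mathcal M$, the Jacobian $\Pi=\partial\Lambda$ is the projection onto the tangent space along $\operatorname{range}\partial F$.

**Definition 3.3 (indicator).** For $\theta\in\mathcal M$,
$$\Gamma(\theta)=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{t<n}\Pi(\theta)\,\psi(\theta,\omega_t)\Big).$$

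The parameter is held fixed in this definition. Thus $\Gamma$ involves neither a training run nor target data.

**Theorem 3.1.** Let $\mathcal M$ be stable and $\theta_0\in\mathcal M$. There is a smooth $N$-invariant vector field $b$ such that the following hold as $\eta\to0$.

1. The process $(\theta_{\lfloor T/\eta^2\rfloor})_{T\ge0}$ converges in law to the solution of
$$dY=b(Y)\,dT+\Gamma(Y)^{1/2}\,dW,\qquad Y_0=\theta_0,$$
and $Y$ stays on $\mathcal M$.
2. If $t=t(\eta)\to\infty$ and $\eta^2t\to0$, then $(\Lambda(\theta_t)-\theta_0)/(\eta\sqrt t)$ converges in law to $\mathcal N(0,\Gamma(\theta_0))$.

All proofs are in Appendix A.

### 3.2 The Indicator and DG Performance

**Definition 3.4 (regression problem).** The pooled source domains consist of finitely many weighted inputs $x$. Labels are $y=f(\theta^*,x)+\zeta$, where $f$ is smooth in $\theta$. The noise $\zeta$ is bounded, symmetric given $x$, and drawn afresh at every step. The oracle $G$ is the gradient of $\frac12(f(\theta,x)-y)^2$, averaged over $B$ independent samples.

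Put $H(\theta)=\mathbb E[\nabla f\,\nabla f^\top]$. We consider a manifold $\mathcal M$, of the form in Definition 3.2, whose points agree with $f(\theta^*,\cdot)$ on the source inputs and whose tangent space at $\theta$ is $\ker H(\theta)$.

On $\mathcal M$, every gradient lies in $\operatorname{range}H$ and the gradient law is symmetric. Hence $F=0$ there for every odd optimizer.

For the linear model $f=\langle\theta,x\rangle$, let $V$ be the span of the source inputs. Then $N=V^\perp$, $\mathcal M=\theta^*+V^\perp$, and $\Gamma$ is constant. A target with second-moment matrix $\Sigma_{\rm te}$ has excess risk
$$\mathcal E_{\rm te}(\theta)=(\theta-\theta^*)^\top\Sigma_{\rm te}(\theta-\theta^*).$$
The source excess risk $\mathcal E_{\rm tr}$ is defined in the same way with $H$.

**Corollary 3.2.** Consider the linear model and an odd optimizer for which $\mathcal M$ is stable. Start at $\theta_0=\theta^*$, fix $T$, and let $t=\lfloor T/\eta^2\rfloor$. As $\eta\to0$, $\theta_t-\theta^*$ converges in law to $\mathcal N(0,T\Gamma)$. Consequently:

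- $\mathcal E_{\rm tr}(\theta_t)\to0$ in probability, and the zeroth- and first-order flatness of [1] converge to their values at $\theta^*$.
- For every target, $\mathcal E_{\rm te}(\theta_t)$ has a limit law with mean $T\operatorname{tr}(\Gamma\Sigma_{\rm te})$. In particular,
$$\liminf_{\eta\to0}\mathbb E\,\mathcal E_{\rm te}(\theta_t)\ge T\operatorname{tr}(\Gamma\Sigma_{\rm te}).$$

*Remark.* The initial model is perfect on all domains, and source validation sees no deterioration. Lowering $\eta$ postpones the damage without bounding it. If the optimizers satisfy $\Gamma_1\preceq\Gamma_2$, the first has no larger mean limiting risk on any target.

### 3.3 The Price of Adaptivity

Can a better implementation of the same preconditioner remove $\Gamma$? To pose the question, we measure adaptivity through the mean update alone.

Fix a point $\theta$ of a stable manifold and $w\in\mathbb R^d$. Let $F_\nu$ be the mean update when minibatches have law $\nu$, and keep $\Pi$ at its value for $\mu$. For bounded $r$ with $\mathbb E_\mu r=0$,
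$$\langle w,\Pi F_{(1+sr)\mu}(\theta)\rangle=s\,L_w(r)+s^2\,\mathbb E\big[Q_w(\xi,\xi')r(\xi)r(\xi')\big]+O(s^3). \tag{2}$$
Here $L_w$ is linear, $\xi,\xi'$ are independent with law $\mu$, and $Q_w$ is a unique symmetric kernel centered in each argument.

We call $\|Q_w\|$, its norm in $L^2(\mu\otimes\mu)$, the *adaptivity along $\mathcal M$* in direction $w$. It vanishes for rules that are linear in the gradients. For a preconditioned rule, it measures how reweighting the source data turns the preconditioned gradients toward the tangent space.

**Theorem 3.3.** If the optimizer has window $\tau\ge2$, then
$$w^\top\Gamma(\theta)w\ \ge\ \frac{\|Q_w\|^2}{\tau-1}.$$
For every $\tau$, equality with $Q_w\ne0$ is attained. For general fading memory, the bound holds for each $\tau\ge2$ with $\|Q_w\|$ replaced by $(\|Q_w\|-I_\tau)_+$. The term $I_\tau$, defined in (8), is the contribution of gradients at least $\tau$ steps apart and decays geometrically in $\tau$.

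*Remark.* The bound applies to delayed, decorrelated and reweighted moment estimators alike. Only the response (2) and the memory length enter.

### 3.4 Optimizers That Do Not Diffuse

Let $A=\sum_j\partial_{g^j}\Phi(0,0,\dots)$ be the preconditioner applied to small constant gradients. The *loop sum* of $g_1,\dots,g_\ell$ is
$$S(g_1,\dots,g_\ell)=\sum_{t=1}^{\ell}\Phi(g_t,g_{t-1},\dots),$$
with indices modulo $\ell$.

**Theorem 3.4.** Let $\Phi$ be odd and let $A+A^\top$ be positive definite. For a subspace $V$, the following are equivalent.

(a) In every regression problem, linear or not, $\Gamma(\theta)=0$ at each point of a stable manifold where $\operatorname{range}H(\theta)=V$.

(b) Every loop sum of vectors in $V$ lies in $AV$.

(c) For every $R$ there is $C$ such that, for all gradient sequences in $V$ bounded by $R$, all $\eta$ and all $t$,
$$\operatorname{dist}(\theta_t-\theta_0,AV)\le C\eta.$$

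If they hold, a linear model with source span $V$ and $\theta_0=\theta^*$ satisfies
$$\mathcal E_{\rm te}(\theta_t)\le C'\|\Sigma_{\rm te}\|\big(\mathcal E_{\rm tr}(\theta_t)+\eta^2\big) \tag{3}$$
as long as its gradients are bounded by $R$. The constant $C'$ does not depend on $t$, $\eta$ or the target.

If they fail, some linear regression problem with source span $V$ has a stable manifold with $\Gamma\ne0$. Corollary 3.2 then gives target risk growing linearly in $T$ for $\Sigma_{\rm te}=I$.

*Remark.* Momentum SGD, smooth normalization by the gradient norm, and full-matrix Adam satisfy (b) for every $V$.

Suppose instead that $d\ge3$ and $\Phi$ applies one scalar rule to each coordinate. Take $g_t=(a_t,a_t',a_t+a_t',0,\dots,0)$. If (b) holds for all $V$, the scalar loop sum is additive. Being continuous, it is linear, so it equals its differential at zero, $\alpha\sum_ta_t$, where $A=\alpha I$. Thus a coordinatewise rule passes for all $V$ only if its loop sums are those of SGD.

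## 4. Comparison of Optimizers

### 4.1 SGD, FAD and Adam

In a regression problem, SGD has $\partial F=H$ on $\mathcal M$. Therefore $\Pi g=0$ and $\Gamma=0$.

The FAD step of [1], with SGD as base optimizer, is a linear combination of four minibatch gradients. On a linear model it keeps $\theta_t-\theta_0$ in $V$, so (3) holds without the $\eta^2$ term.

For Adam, fix $\theta\in\mathcal M$ and write $g=G(\theta,\xi)$. Put
$$\Sigma=\mathbb E\,gg^\top,\qquad \bar v=\mathbb E\,g\odot g,\qquad D=\operatorname{diag}h(\bar v),\qquad D'=\operatorname{diag}h'(\bar v).$$
Let $\Pi_0$ be the projection onto $\ker H$ along $D\operatorname{range}H$, and define
$$\Gamma_0=\Pi_0D'\big(\Sigma\circ\operatorname{Cov}(g\odot g)\big)D'\Pi_0^\top .$$

**Theorem 4.1.** Fix a regression problem, $\beta_1\in[0,1)$ and $\varepsilon>0$. For all sufficiently small $\delta=1-\beta_2$, the manifold $\mathcal M$ is stable for Adam and, uniformly on $\mathcal M$,
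$$\Gamma=\frac\delta2\,\Gamma_0+O(\delta^{3/2}).$$
If $B\ge2$, then $\Gamma_0\succeq\Pi_0D'(\Sigma\circ\Sigma\circ\Sigma)D'\Pi_0^\top$. If also $\Sigma\circ\Sigma\circ\Sigma\succ0$ at $\theta$, then $\Gamma(\theta)$ has rank $\dim\mathcal M$ for all sufficiently small $\delta$.

*Remark.* Write $\Sigma$ as the Gram matrix of $u_1,\dots,u_d\in\mathbb R^k$, where $k$ is its rank. Then $\Sigma\circ\Sigma\circ\Sigma$ is the Gram matrix of the tensors $u_i^{\otimes3}$. For generic $u_i$ these are independent when $d\le\binom{k+2}{3}$. Gradient noise of rank $k$, entirely normal to the minima, can therefore drive diffusion in about $k^3/6$ tangent directions.

**Corollary 4.2.** In a regression problem, consider an optimizer with window $\tau\ge2$ for which $\mathcal M$ is stable. Suppose it implements Adam's ideal preconditioner at $\theta$, in the sense that $\partial F=DH$ and
$$F_\nu(\theta)=h(\mathbb E_\nu\,g\odot g)\odot\mathbb E_\nu g+O(s^3)$$
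for every $\nu=(1+sr)\mu$ as in (2). Then
$$\Gamma(\theta)\succeq\frac{\Gamma_0}{2(\tau-1)}.$$

Adam's leading term equals this bound at $\tau-1=1/(1-\beta_2)$.

### 4.2 The Flatness of Selected Minima

**Corollary 4.3.** Let $\mathcal M$ be compact and stable. Let $\mathcal S$ be a bounded continuous function on $\mathbb R^d$ with finitely many minimizers on $\mathcal M$, and suppose $\Gamma\ne0$ at each of them. There are $c,T_0>0$ such that, for all $T\ge T_0$ and $\theta_0\in\mathcal M$,
$$\lim_{\eta\to0}\frac1n\sum_{t<n}\mathbb E\,\mathcal S(\theta_t)\ \ge\ \min_{\mathcal M}\mathcal S+c,\qquad n=\lfloor T/\eta^2\rfloor.$$

After truncation away from $\mathcal M$, the function $\mathcal S$ can be the top Hessian eigenvalue, the Hessian trace, the FAD regularizer, or the measure found in [16].

By Theorem 4.1, the corollary applies to Adam with fixed $\beta_2$ near one whenever $B\ge2$, $\dim\mathcal M\ge1$, and $\Sigma\circ\Sigma\circ\Sigma\succ0$ at the minimizers. The gap $c$ does not shrink with the learning rate. In contrast, SGD with homoscedastic label noise, started at a minimizer of the Hessian trace, stays there in the same limit [15].

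## 5. Discussions

The matrix $\Gamma$ is a source-only indicator of how fast an optimizer randomizes what the sources leave undetermined. It can be positive when loss and flatness reveal nothing. For a given response to the data, a finite window cannot remove it, and the best possible rate is inversely proportional to the window length.

Fading memory is an essential assumption. The dual-averaging rule $\theta_t=\theta_0-\eta\,h(v_t)\odot\sum_{u<t}g_u$ never forgets a gradient. With gradients in $V$, its displacement lies in $\tilde DV$ for a positive diagonal matrix $\tilde D$. Let $X$ be an orthonormal basis of $V$. The Stewart–Todd theorem [21, 22] bounds $\|\tilde DX(X^\top\tilde DX)^{-1}\|$ uniformly in $\tilde D$. Hence the displacement is at most a constant times its projection onto $V$. We have not analyzed the convergence of this rule.

The results have three main limitations.

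1. The limit theorems are asymptotic in $\eta$ and omit weight decay. We report no experiments and do not claim to explain the numerical gaps in [1].
2. Theorem 3.1 requires the mean update to vanish on the manifold. Asymmetric noise can violate this [9].
3. Nonsmooth rules, such as sign updates or Adam with $\varepsilon$ outside the square root, are not covered by Definition 3.1. Neither are rules with unbounded memory, such as AdaGrad.

## A. Omitted Proofs

Constants $C$ and $\lambda<1$ may change between lines. Polynomial factors in $n$ are absorbed into $C\lambda^n$. We use two standard results.

**Limit map** [14, 17]. A compact manifold of equilibria of a smooth flow, whose normal eigenvalues have negative real part, has a neighborhood in which the distance to the manifold after time $s$ is at most $Ke^{-cs}$ times the initial distance. The limit map $\Lambda$ is smooth there. This applies to Definition 3.2 after taking the quotient by a lattice in $N$. Since $\Lambda$ is constant along trajectories, $\partial\Lambda\,F=0$. Differentiating this identity on $\mathcal M$, where $\Lambda$ is the identity, identifies $\partial\Lambda$ with $\Pi$.

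**Diffusion approximation** [23, Theorem 7.4.1]. Let $X^\eta$ start at $\theta_0$ and let $M^\eta$ be a martingale starting at zero, both with jumps bounded by $C\eta$. Suppose
$$X^\eta_T-\theta_0-M^\eta_T-\int_0^Tb(X^\eta)\to0,\qquad [M^\eta]_T-\int_0^T\Gamma(X^\eta)\to0$$
in probability, locally uniformly in $T$. If $b,\Gamma$ are continuous and their martingale problem is well posed, then $X^\eta$ converges in law to its solution. Well-posedness holds when $b$ is Lipschitz and $\Gamma\succeq0$ has bounded second derivatives, because $\Gamma^{1/2}$ is then Lipschitz [24, Theorem 5.2.3].

### A.1 An Averaging Lemma

Call $a(\theta,\omega)$ *regular* if $a=\sum_na_n(\theta,\xi^0,\dots,\xi^n)$ and, for each $k$, the $\theta$-derivatives of $a_n$ of order $0,\dots,k$ are uniformly bounded by $C\lambda^n$. Products and $\theta$-derivatives of regular functions are regular.

Put $\bar a(\theta)=\mathbb E\,a(\theta,\omega)$ and $(\mathcal Qa)(\theta,\omega)=\mathbb E_\xi\,a(\theta,(\xi,\omega))$. Since $\mathcal Q^ka_n=\bar a_n$ for $k>n$, the function $\hat a=\sum_{k\ge1}(\mathcal Q^ka-\bar a)$ is regular. So is
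$$a^\sharp(\theta,\omega_t)=a(\theta,\omega_t)-\bar a(\theta)+\hat a(\theta,\omega_t)-\hat a(\theta,\omega_{t-1}). \tag{4}$$
Moreover,
$$\mathbb E[a^\sharp(\theta,\omega_t)\mid\omega_{t-1}]=\mathcal Qa-\bar a+\mathcal Q\hat a-\hat a=0.$$

**Lemma A.1.** Suppose $\theta_u$ is a function of $\omega_{u-1}$ and $\|\theta_{u+1}-\theta_u\|\le C\eta$. For regular $a$, with all sums over $t_0\le u<t$,
$$\sum\big(a(\theta_u,\omega_u)-\bar a(\theta_u)\big)=\sum a^\sharp(\theta_u,\omega_u)+\sum\big(\hat a(\theta_{u+1},\omega_u)-\hat a(\theta_u,\omega_u)\big)+O(1).$$
The first sum on the right is a martingale with bounded increments. The second is $O(\eta(t-t_0))$.

*Proof.* Sum (4) at $\theta=\theta_u$ and shift the index in $\sum\hat a(\theta_u,\omega_{u-1})$. The boundary terms are $\hat a(\theta_{t_0},\omega_{t_0-1})-\hat a(\theta_t,\omega_{t-1})$, which are bounded. The function $\hat a$ is Lipschitz in $\theta$. ∎

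### A.2 Proof of Theorem 3.1

**Localization.** Multiply $G$ and $\Lambda(\theta)-\theta$ by smooth $N$-invariant cutoffs equal to one on a tube around $\mathcal M$. Then $G$, $\partial\Lambda$ and all their derivatives are globally bounded. The function $\psi$ is regular, and the updates $U_t=(\theta_t-\theta_{t+1})/\eta$ are bounded. We show below that the modified process stays in the tube with probability tending to one. It therefore suffices to study that process.

**Expanding the memory.** We have $\|\theta_{t-j}-\theta_t\|\le C\eta j$, and the terms $\Phi_n$ with $n>t$ contribute $O(\lambda^t)$. Hence
$$U_t=\psi(\theta_t,\omega_t)+O(\eta+\lambda^t).$$
For $j\le t$ this gives
$$\theta_{t-j}-\theta_t=\eta\sum_{i=1}^j\psi(\theta_t,\omega_{t-i})+O(\eta^2j^2+\eta\lambda^{t-j}).$$
Taylor expansion of each $\Phi_n$ now yields
$$U_t=\psi(\theta_t,\omega_t)+\eta\,\psi_1(\theta_t,\omega_t)+O(\eta^2+\lambda^t), \tag{5}$$
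where
$$\psi_1(\theta,\omega_t)=\sum_n\sum_{j\le n}\partial_{g^j}\Phi_n\;\partial G(\theta,\xi_{t-j})\sum_{i=1}^j\psi(\theta,\omega_{t-i}).$$
The derivatives of $\Phi_n$ are evaluated at the frozen gradients. Writing $\psi=\sum_{n'}\psi_{(n')}$ for its defining series, the term indexed by $(n,n')$ involves ages at most $n+n'$ and has size $O(\lambda^{n+n'})$, as do its derivatives. Thus $\psi_1$ is regular.

**Staying near $\mathcal M$.** Fix $T$, and choose $L$ with $Ke^{-cL}\le1/2$. Apply Lemma A.1 to $\psi$. By Azuma's inequality and a union bound, with probability at least $1-C\eta^{-4}e^{-c'/\sqrt\eta}$,
$$\Big\|\theta_t-\theta_{t_0}+\eta\sum_{t_0\le u<t}F(\theta_u)\Big\|\le\eta^{1/4}$$
for all $t_0\le t\le T/\eta^2$ with $t-t_0\le\lceil L/\eta\rceil$.

On this event, Gronwall's inequality shows that each stretch of $\lceil L/\eta\rceil$ steps follows the flow of $-F$ within $C\eta^{1/4}$. The flow halves the distance to $\mathcal M$ over a full stretch and multiplies it by at most $K$ within the stretch. Induction over stretches gives
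$$\max_{t\le T/\eta^2}\operatorname{dist}(\theta_t,\mathcal M)\le C\eta^{1/4}. \tag{6}$$
In particular, $\|\theta_t-\Lambda(\theta_t)\|\le C\eta^{1/4}$. We work on this event.

**The slow coordinate.** Put $a=\partial\Lambda\,\psi$. Its mean $\bar a=\partial\Lambda\,F$ vanishes in the tube. By (5),
$$\Lambda(\theta_{t+1})-\Lambda(\theta_t)=-\eta a+\eta^2\big(\tfrac12\partial^2\Lambda[\psi,\psi]-\partial\Lambda\,\psi_1\big)+O(\eta^3+\eta\lambda^t),$$
with the right side evaluated at $(\theta_t,\omega_t)$. Apply Lemma A.1 to $a$, using
$$\hat a(\theta_{u+1},\omega_u)-\hat a(\theta_u,\omega_u)=-\eta\,\partial\hat a\,\psi+O(\eta^2+\eta\lambda^u).$$
We obtain
$$\Lambda(\theta_t)-\theta_0=M_t+\eta^2\sum_{u<t}e(\theta_u,\omega_u)+O(\eta+\eta^3t), \tag{7}$$
where
$$M_t=-\eta\sum_{u<t}a^\sharp(\theta_u,\omega_u),\qquad e=\partial\hat a\,\psi+\tfrac12\partial^2\Lambda[\psi,\psi]-\partial\Lambda\,\psi_1 .$$

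Define $b=\bar e$ and $\Gamma=\mathbb E\,a^\sharp a^{\sharp\top}$ on all of $\mathbb R^d$. Both are $N$-invariant and have bounded derivatives. For fixed $\theta\in\mathcal M$, (4) shows that $\sum_{t<n}a$ and $\sum_{t<n}a^\sharp$ differ by $O(1)$. Hence this $\Gamma$ agrees with Definition 3.3.

**Passing to the limit.** Apply Lemma A.1 and Doob's inequality to $e$ and to $a^\sharp a^{\sharp\top}$. Uniformly for $t\le T/\eta^2$,
$$\eta^2\sum_{u<t}e=\eta^2\sum_{u<t}b(\theta_u)+O_P(\eta),\qquad [M]_t=\eta^2\sum_{u<t}\Gamma(\theta_u)+O_P(\eta).$$
Together with (6) and (7), these are the hypotheses of the diffusion approximation theorem. The limit stays on $\mathcal M$ by (6). This proves part 1.

For part 2, (7) gives $\Lambda(\theta_t)-\theta_0=M_t+O(\eta+\eta^2t)$, and the error is $o(\eta\sqrt t)$. Doob's inequality and (6) give $\max_{u\le t}\|\theta_u-\theta_0\|\to0$ in probability. Lemma A.1 then yields $[M]_t/(\eta^2t)\to\Gamma(\theta_0)$ in probability. The increments of $M$ are $O(\eta)$, so the martingale central limit theorem applies. ∎

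### A.3 Proof of Corollary 3.2

By $N$-invariance, $b$ and $\Gamma$ are constant on $\mathcal M$. Thus $Y_T-\theta^*$ has law $\mathcal N(Tb,T\Gamma)$.

Negating all label noises negates every gradient and every displacement $\theta_t-\theta^*$, by induction and oddness. The law is therefore symmetric, and $b=0$.

The source loss and both flatness measures are continuous and constant on $\mathcal M$. The remaining claims follow from the continuous mapping theorem and Fatou's lemma. ∎

### A.4 Proof of Theorem 3.3

Let $\varphi(\omega)=\langle w,\Pi\psi(\theta,\omega)\rangle$, which has mean zero. For $k<l$, let $\varphi_{kl}(x,y)$ be $\mathbb E[\varphi\mid\xi^k=x,\xi^l=y]$, centered in each argument. Only terms $\Phi_n$ with $n\ge l$ contribute, so $\|\varphi_{kl}\|\le C\lambda^l$. Define
$$K_j=\sum_{k\ge0}\varphi_{k,k+j}\quad(j\ge1),\qquad I_\tau=\Big\|\sum_{j\ge\tau}K_j\Big\|. \tag{8}$$
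Then $I_\tau\le C\lambda^\tau$, and $I_\tau=0$ for window $\tau$.

**Identifying $Q_w$.** Under $(1+sr)\mu$, the expectation of the $n$th term of $\varphi$ is its $\mu$-expectation against $\prod_{k\le n}(1+sr(\xi^k))$. The resulting series converges uniformly for small complex $s$. Its $s^2$ coefficient is
$$\sum_{k<l}\mathbb E\big[\varphi\,r(\xi^k)r(\xi^l)\big]=\Big\langle\sum_jK_j,\ r\otimes r\Big\rangle.$$
This proves (2), with $Q_w$ the symmetrization of $\sum_jK_j$. Uniqueness follows by polarization. Symmetrization does not increase the norm, so
$$\Big\|\sum_{j<\tau}K_j\Big\|\ge\|Q_w\|-I_\tau.$$

**The lower bound.** For each pair of times $(u,u-j)$, consider the square-integrable functions of $(\xi_u,\xi_{u-j})$ centered in each argument. These spaces are orthogonal for distinct pairs.

For $0\le u<n$, the projection of $\sum_{t=0}^{n-1}\varphi(\omega_t)$ onto this space is
$$\sum_{k<n-u}\varphi_{k,k+j}(\xi_u,\xi_{u-j})=K_j(\xi_u,\xi_{u-j})+O(\lambda^{n-u}).$$
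Apply Bessel's inequality, divide by $n$, and let $n\to\infty$. With Cauchy–Schwarz,
$$w^\top\Gamma w\ge\sum_{j=1}^{\tau-1}\|K_j\|^2\ge\frac1{\tau-1}\Big\|\sum_{j<\tau}K_j\Big\|^2\ge\frac{(\|Q_w\|-I_\tau)_+^2}{\tau-1}.$$

**Sharpness.** Take a linear regression problem with $V\ne\mathbb R^d$ and finitely many minibatches, at least two, whose gradients at $\theta^*$ are distinct. Choose a unit vector $w\in V^\perp$ and a nonzero symmetric kernel $\kappa$ on minibatches, centered in each argument. Extend $\kappa$ to a smooth function of two gradients that is locally constant near the pairs of gradient values at $\theta^*$. Put
$$\Phi=g^0+\frac w{\tau-1}\sum_{j=1}^{\tau-1}\kappa(g^0,g^j).$$
Near $\mathcal M$, the added term has mean zero. Hence $\mathcal M$ is stable and $\Pi$ is the orthogonal projection onto $V^\perp$. Here $Q_w=\kappa$. The summands are orthogonal over all pairs of times, so $w^\top\Gamma w=\|\kappa\|^2/(\tau-1)$. ∎

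### A.5 Proof of Theorem 3.4

The cases $V=\{0\}$ and $V=\mathbb R^d$ are immediate. Otherwise, let $P$ be the orthogonal projection onto $V$. Since $\langle Az,z\rangle>0$ for $z\ne0$, the map $PA$ is invertible on $V$, and $AV\cap V^\perp=\{0\}$.

**(b) implies (c).** Extend $g_0,\dots,g_{t-1}$ periodically. Replacing the zero history by this periodic history changes update $u$ by at most $C\lambda^u$. Therefore
$$\theta_t-\theta_0=-\eta\,S(g_0,\dots,g_{t-1})+O(\eta),$$
uniformly in $t$. The loop sum lies in $AV$.

**(c) implies (a).** We first reduce to a linear model. At $\theta\in\mathcal M$,
$$\partial G=\frac1B\sum_{i=1}^B\big(\nabla f_i\nabla f_i^\top-\zeta_i\nabla^2f_i\big),\qquad \partial F=\sum_j\mathbb E\big[\partial_{g^j}\Phi\ \partial G(\theta,\xi^j)\big].$$
Negating all label noises negates the gradients. It leaves $\partial_{g^j}\Phi$ unchanged, because $\Phi$ is odd. Hence the terms containing $\nabla^2f_i$ have mean zero.

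It follows that $\partial F$, $\Pi$ and the law of the frozen updates equal those of the linear model with inputs $\nabla f(\theta,x)$. That model has source span $V$, a stable manifold, and the same $\Gamma$.

For the linear model, the gradients are bounded on the event (6). By (c) and Corollary 3.2, the law $\mathcal N(0,T\Gamma)$ is supported in $AV\cap V^\perp=\{0\}$. Thus $\Gamma=0$.

**(a) implies (b).** Fix $g_1,\dots,g_\ell\in V$. Construct a linear problem with $B=1$ as follows.

- With probability $1-p$, draw an input uniformly from an orthonormal basis of $V$, with no label noise.
- With probability $p$, draw an input uniformly from $g_1,\dots,g_\ell$, with label noise $\pm1$.

For $0<p<1$, each $g_i$ is the gradient at $\theta^*$ of a sample with positive probability.

The matrix $\partial F_p(\theta^*)$ vanishes on $V^\perp$. It is continuous in $p$, since its defining series converges uniformly. At $p=0$ all frozen gradients vanish, so it equals $AP/\dim V$. The eigenvalues of $PA$ on $V$ have positive real part. Hence the manifold is stable for small $p$, and the projections $\Pi_p$ converge to the projection $\Pi_*$ onto $V^\perp$ along $AV$.

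By (a), $\Gamma=\mathbb E\,a^\sharp a^{\sharp\top}=0$ for small $p>0$. The function $a^\sharp$ is continuous on the space of histories over a finite alphabet, and the product measure has full support. Hence $a^\sharp$ vanishes on every history. By (4),
$$\Pi_p\psi(\theta^*,\omega_t)=\hat a(\theta^*,\omega_{t-1})-\hat a(\theta^*,\omega_t).$$
Summing over the periodic history with gradients $g_1,\dots,g_\ell$ gives $\Pi_pS(g_1,\dots,g_\ell)=0$. Letting $p\to0$ gives $\Pi_*S=0$, which means $S\in AV$.

This argument uses only linear problems. If (b) fails, one of them therefore has $\Gamma\ne0$.

**The transfer bound.** By (c), $\theta_t-\theta^*=Az+O(\eta)$ for some $z\in V$. Since $\|Az\|\le C\|PAz\|$,
$$\|\theta_t-\theta^*\|\le C\big(\|P(\theta_t-\theta^*)\|+\eta\big).$$
The matrix $H$ is positive definite on $V$, so (3) follows. ∎

### A.6 Proof of Theorem 4.1

All estimates are uniform on $\mathcal M$, and their constants do not depend on $\delta$. The frozen variable $v$ is a weighted average of bounded independent vectors. Its weights are at most $\delta$, and their squares sum to $\delta/(2-\delta)$. Thus
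$$\mathbb Ev=\bar v,\qquad \operatorname{Cov}(v)=\frac{\delta}{2-\delta}\operatorname{Cov}(g\odot g),\qquad \mathbb E\|v-\bar v\|^4=O(\delta^2). \tag{9}$$
In particular, $\mathbb E\,h(v)=h(\bar v)+O(\delta)$.

**Stability.** For a unit vector $z$, put
$$\dot g^j=\partial G(\theta,\xi^j)z,\qquad \dot v=2\delta\sum_j\beta_2^j\,g^j\odot\dot g^j.$$
Then
$$\partial F\,z=(1-\beta_1)\sum_j\beta_1^j\,\mathbb E\big[\dot g^j\odot h(v)+g^j\odot h'(v)\odot\dot v\big].$$
In the $j$th term, replace $\xi^j$ by an independent copy inside $v$ and $\dot v$. This changes both by $O(\delta)$ and makes them independent of $(g^j,\dot g^j)$. Since $\mathbb E\dot g^j=Hz$ and $\mathbb Eg^j=0$,
$$\partial F=DH+O(\delta).$$

The matrix $DH$ is similar to $D^{1/2}HD^{1/2}$. It has $d-\dim\mathcal M$ positive eigenvalues, uniformly bounded away from zero. Also $F=0$ on $\mathcal M$, so $\partial F$ vanishes on the tangent space. Hence $\mathcal M$ is stable for small $\delta$. The spectral projections at zero satisfy $\Pi=\Pi_0+O(\delta)$.

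**An exact formula.** Let $g_t$ and $v_t$ now denote the stationary frozen sequences. By symmetry we may write $g_t=\sigma_tg_t'$, where the $\sigma_t$ are independent uniform signs, independent of $(g_t')$. The sequence $(v_t)$ depends only on $(g_t')$.

Group the terms of $\sum_t\Pi(m_t\odot h(v_t))$ according to the gradient in $m_t$ from which they come. Different groups carry different signs and are therefore orthogonal. It follows that
$$\Gamma=\mathbb E\,ZZ^\top,\qquad Z=\Pi\Big(g_0\odot(1-\beta_1)\sum_{j\ge0}\beta_1^j\,h(v_j)\Big).$$

**Expansion.** We have $\|v_j-v_{-1}\|\le C\delta(j+1)$. Taylor's formula and (9) give
$$Z=\Pi Dg_0+\Pi D'\big(g_0\odot(v_{-1}-\bar v)\big)+O_{L^2}(\delta).$$
Since $g_0\in\operatorname{range}H$, we have $\Pi_0Dg_0=0$, so the first term is $O(\delta)$. Therefore
$$Z=\Pi_0D'\big(g_0\odot(v_{-1}-\bar v)\big)+O_{L^2}(\delta).$$
The leading term has $L^2$ norm $O(\sqrt\delta)$, and $g_0$ is independent of $v_{-1}$. By (9),
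$$\Gamma=\frac\delta2\Gamma_0+O(\delta^{3/2}).$$

**Rank.** Write $g=B^{-1}\sum_i\gamma_i$, with $\gamma_i$ independent, centered, and of covariance $B\Sigma$. In $g\odot g$, the cross terms $2B^{-2}\gamma_i\odot\gamma_j$ with $i<j$ are uncorrelated with each other and with the diagonal terms. Thus, for $B\ge2$,
$$\operatorname{Cov}(g\odot g)\succeq\frac{2(B-1)}B\,\Sigma\circ\Sigma\succeq\Sigma\circ\Sigma.$$
The Schur product theorem gives the stated bound on $\Gamma_0$.

The matrix $D'$ is invertible, and $\Pi_0^\top$ is injective on the tangent space. If $\Sigma\circ\Sigma\circ\Sigma\succ0$, then $\Gamma_0$ is positive definite on that space. The same holds for $\Gamma$ when $\delta$ is small, and its range is contained in the tangent space. ∎

### A.7 Proof of Corollary 4.2

Since $\partial F=DH$, we have $\Pi=\Pi_0$. Put $\tilde w=D'\Pi_0^\top w$. Expanding the assumed response to second order shows that $Q_w$ is the symmetrization of
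$$k(\xi,\xi')=\sum_i\tilde w_i\,g_i(\xi)\big(g_i(\xi')^2-\bar v_i\big).$$
Independence gives $\|k\|^2=w^\top\Gamma_0w$. The gradient law is symmetric, so $\mathbb E[g_i(g_j^2-\bar v_j)]=0$ for all $i,j$. Hence $k$ is orthogonal to its transpose, and
$$\|Q_w\|^2=\tfrac12\,w^\top\Gamma_0w.$$
Apply Theorem 3.3 for every $w$. ∎

### A.8 Proof of Corollary 4.3

Choose a smooth compactly supported function $p$ that equals $\|\theta-\theta^\circ\|^2$ near each minimizer $\theta^\circ$. The generator of $Y$ is
$$\mathcal Lp=\langle b,\nabla p\rangle+\tfrac12\operatorname{tr}(\Gamma\nabla^2p).$$
At each minimizer, $\mathcal Lp=\operatorname{tr}\Gamma>0$. By compactness there are $c',\kappa>0$ such that, on $\mathcal M$,
$$\mathcal Lp\ge2c'-\kappa\big(\mathcal S-\min_{\mathcal M}\mathcal S\big).$$
Dynkin's formula gives $\mathbb E\int_0^T\mathcal Lp(Y)\le2\|p\|_\infty$. For $T\ge2\|p\|_\infty/c'$, it follows that
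$$\frac1T\,\mathbb E\int_0^T\big(\mathcal S(Y)-\min_{\mathcal M}\mathcal S\big)\ge\frac{c'}\kappa .$$
The time average of $\mathcal S$ is a bounded continuous functional of the path. Theorem 3.1 therefore gives the claim with $c=c'/\kappa$. ∎
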